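# On the exact optimality of ℓ₁-rules among convex methods for sparse estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone (1994) showed that soft thresholding is minimax to first order, but not to second order, for a sparse normal mean. We show that no convex penalty chosen in advance of the data recovers any part of the deficit. For every dimension $n$ and sparsity $k<n$, with no bound on the amplitudes, optimally tuned soft thresholding is exactly minimax among all convex-penalized least squares estimators, separable or not, and indeed among all 1-Lipschitz estimators. The same is true of the nuclear norm for matrices of rank at most $k$. For $L$-Lipschitz estimators of a sparse vector we find the minimax risk to second order as $k/n\to0$, uniformly in $1\le L\le\infty$.

The argument extends to standard Gaussian designs, for penalties that do not depend on the design. For every number of noiseless measurements, the $\ell_1$ norm (for matrices, the nuclear norm) maximizes the worst-case probability of exact recovery over all convex penalties. Thus no convex penalty improves on the Donoho–Tanner phase transition. In the proportional regime we prove asymptotic counterparts for simultaneous recovery of all signed sparse vectors, and for noisy estimation of signed vectors and matrices.

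*AMS subject classifications.* Primary 62C20; secondary 62J07, 90C25, 94A12.

*Key words and phrases.* Convex penalty, minimax risk, nearly black object, soft thresholding, nuclear norm, Lipschitz estimator, phase transition.

## 1. Introduction

Prior information about a high-dimensional parameter is very often put to use through a convex penalty. The estimate then solves a convex program and depends stably on the data. For a parameter with few nonzero components there are many candidates, including entropy, the $\ell_1$ norm, the elastic net and sorted $\ell_1$ norms. They are usually compared one family at a time.

Is there a best convex penalty? We answer this question in the worst-case sense, and the main answers hold exactly in every dimension.

Consider first $Y=\theta+Z$, where $Z\sim N(0,I_n)$ and $\theta$ lies in the set $\Theta$ of nonnegative vectors with at most $k$ nonzero entries. By a *convex penalty* we mean any proper, lower semicontinuous convex function $f$. It may depend on $n$, $k$ and the noise level, and it need not be separable, symmetric, homogeneous or computable. The estimator

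$$d_f(y)=\arg\min_\theta\{\tfrac12\|y-\theta\|^2+f(\theta)\}$$

is 1-Lipschitz. It therefore belongs to the class $\mathcal M$ of measurable rules satisfying

$$\langle d(y)-d(y'),\,y-y'\rangle\le\|y-y'\|^2\qquad\text{for all }y,y'.\tag{1}$$

This class contains every 1-Lipschitz rule, including the posterior mean of any log-concave prior. Our first task is to evaluate

$$\inf_{d\in\mathcal M}\ \sup_{\theta\in\Theta}E\|d(Y)-\theta\|^2.\tag{2}$$

Questions of this kind have come up in three lines of work.

*Nearly black objects.* Donoho, Johnstone, Hoch and Stern (1992) used worst-case risk over $\Theta$ to compare maximum entropy with the $\ell_1$-rule, or soft thresholding. The latter is first-order minimax as $\varepsilon=k/n\to0$; see also Bickel (1983). Put $\tau=(2\log\varepsilon^{-1})^{1/2}$. Johnstone (1994) found that the minimax risk per nonzero component is $\tau^2-(2+o(1))\tau\sqrt{2\log\tau}$, while the best $\ell_1$-rule achieves only $\tau^2-O(\log\tau)$. His asymptotically minimax rule is close to a staircase. This leaves open whether the gap is a defect of the $\ell_1$ norm or of convexity itself, and how steep a rule must be to close it.

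*Undersampling.* A sparse vector can be recovered from $m<n$ Gaussian measurements by $\ell_1$ minimization, with a sharp transition in $m$ [Donoho and Tanner (2009)]. The transition occurs at essentially the maximum risk of the best $\ell_1$-rule [Donoho, Johnstone and Montanari (2013); Amelunxen, Lotz, McCoy and Tropp (2014); Oymak and Hassibi (2016)]. The same quantity governs the noise sensitivity of the lasso [Donoho, Maleki and Montanari (2011)]. Its analogue for the nuclear norm was computed by Donoho and Gavish (2014). These results evaluate a given penalty.

*Limits of convex methods.* Traonmilin, Vaiter and Gribonval (2018) asked whether $\ell_1$ is the best convex penalty for sparse recovery. Traonmilin, Gribonval and Vaiter (2024) proved optimality of the $\ell_1$ and nuclear norms for surrogate criteria based on restricted isometry constants. Wang, Weng and Maleki (2022) showed that sorted $\ell_1$ norms do not improve the phase transition for signals without ties. Celentano and Montanari (2022) gave asymptotic lower bounds for general convex penalties when the signal distribution is fixed, under a technical condition on the penalty sequence. Tan, Yang and Rush (2026) treat rotationally invariant designs. We know of no earlier result that identifies the best of all convex penalties in a fixed dimension, either for the risk or for the recovery probability.

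Section 2 states the results. Section 3 gives the exchange argument behind them and proves the two exact theorems. Section 4 examines the hypotheses. The remaining proofs are in the Appendix.

## 2. Main results

We treat three cases together. Each has a Euclidean space $\mathbb E$, a set of unit vectors called *atoms*, and a penalty $J$.

- **(P)** $\mathbb E=\mathbb R^n$ and the atoms are the $e_i$. Here $J(\theta)=\sum\theta_i$ if $\theta\ge0$, and $J(\theta)=\infty$ otherwise.
- **(S)** $\mathbb E=\mathbb R^n$, the atoms are the $\pm e_i$, and $J$ is the $\ell_1$ norm.
- **(M)** $\mathbb E=\mathbb R^{n\times n'}$ with $n\le n'$, the atoms are the $uv^{\mathsf T}$ with $\|u\|=\|v\|=1$, and $J$ is the nuclear norm.

For $1\le k<n$, let $\Theta$ consist of the nonnegative combinations of at most $k$ atoms. These are the sparse nonnegative vectors, the sparse vectors, or the matrices of rank at most $k$. We use the convention $0\cdot\infty=\infty$. The rule $d_{\lambda J}$ is soft thresholding of coordinates or singular values at $\lambda\ge0$. Define

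$$H(\lambda)=\begin{cases}k(1+\lambda^2)+(n-k)E(Z_1-\lambda)_+^2,&\text{(P)},\\ k(1+\lambda^2)+(n-k)E(|Z_1|-\lambda)_+^2,&\text{(S)},\\ k(n+n'-k+\lambda^2)+E\sum_i(s_i-\lambda)_+^2,&\text{(M)},\end{cases}$$

where the $s_i$ are the singular values of an $(n-k)\times(n'-k)$ standard Gaussian matrix. The function $H$ is strictly convex. Let $\lambda_*$ be its minimizer on $[0,\infty)$, and put $H_*=H(\lambda_*)$.

**Theorem 1.** *Let $Y=\theta+Z$ with $Z$ standard Gaussian. In each of the three cases, for all $1\le k<n$,*

$$\inf_{d\in\mathcal M}\ \sup_{\theta\in\Theta}E\|d(Y)-\theta\|^2=H_*,$$

*and $d_{\lambda_*J}$ attains the infimum. In cases* (P) *and* (S) *this remains true for any noise whose coordinates are identically distributed with mean $0$ and variance $1$, however dependent. In case* (S) *with standard Gaussian noise, $\lambda_*J$ is the only norm $f$ for which $d_f$ attains the infimum.*

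In case (P), $H_*/n$ is the quantity expanded in Theorem 2 of Johnstone (1994). That expansion therefore describes the best possible performance of all convex penalties. His Table 2 gives $H_*/n=0.0522$ and $0.0084$ at $\varepsilon=0.01$ and $0.001$, against upper bounds $0.0474$ and $0.0072$ for the unrestricted minimax risk. At these sparsities every convex penalty loses at least about 10% and 17%, whatever the dimension.

*The price of stability.* Let $R_L$ be the minimax risk over $\Theta$ among $L$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$, and let $R_\infty$ be the unrestricted minimax risk. Write $\phi$ and $\widetilde\Phi$ for the standard normal density and upper tail, and put

$$\kappa(L)=\inf_{a\in\mathbb R}\{a+LE(Z_1-a)_+\}=L\phi(z_L),\qquad\widetilde\Phi(z_L)=1/L.\tag{3}$$

This is the mean of the upper $1/L$ fraction of the standard normal law. It increases from $\kappa(1)=0$, and $\kappa(L)=\sqrt{2\log L}+o(1)$ as $L\to\infty$.

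**Theorem 2.** *In cases* (P) *and* (S) *with standard Gaussian noise, let $\tau=\{2\log(n/k)\}^{1/2}\to\infty$. Uniformly in $k\ge1$ and $1\le L\le\infty$,*

$$R_L=k\{\tau^2-2\tau\,\kappa(L\wedge\tau)+o(\tau)\}.$$

The cases $L=1$ and $L=\infty$ agree with Johnstone's two expansions, and Theorem 2 gives the whole curve between them. Any fixed $L>1$ gains a term of order $k\tau$, so the Lipschitz constant 1 in Theorem 1 cannot be raised. The full second-order gain $(2+o(1))k\tau\sqrt{2\log\tau}$ is available if and only if $L\ge\tau^{1-o(1)}$.

*Exact recovery.* From now on $A:\mathbb E\to\mathbb R^m$ has independent $N(0,1)$ entries, and penalties are nonrandom. Say that $f$ *recovers* $\theta$ if $f(\theta)<\infty$ and $\theta$ is the unique minimizer of $f$ on $\theta+\ker A$.

**Theorem 3.** *In each of the three cases, for all $1\le k<n$, all $1\le m<\dim\mathbb E$ and every convex penalty $f$,*

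$$\inf_{\theta\in\Theta}P(f\text{ recovers }\theta)\ \le\ \inf_{\theta\in\Theta}P(J\text{ recovers }\theta).$$

The weak Donoho–Tanner curves for nonnegative and signed vectors, and the nuclear norm curve for matrices, are thus the limits of convex regularization on $\Theta$.

*Uniform recovery.* One may ask instead that a single matrix $A$ serve for all sparse vectors at once.

**Theorem 4.** *Consider case* (S)*. For each $\eta>0$ there is a constant $C_\eta$ such that, whenever $\eta n\le m\le(1-\eta)n$ and $k+\eta n\le k'\le n$, every convex penalty $f$ satisfies*

$$P(f\text{ recovers all }k'\text{-sparse vectors})\le P(J\text{ recovers all }k\text{-sparse vectors})+C_\eta/n.$$

So no convex penalty improves the strong threshold of $\ell_1$ minimization either. The comparison does not require knowing where that threshold lies.

*Noisy undersampling.* Let $x_0$ have $k$ entries (or singular values) equal to 1 and the rest equal to 0. With $G$ standard Gaussian in $\mathbb E$, put

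$$\Delta=E\inf_{\lambda\ge0}\operatorname{dist}^2(G,\lambda\,\partial J(x_0)).$$

In cases (S) and (M), $H_*-2\sqrt{n/k}\le\Delta\le H_*$ [Amelunxen, Lotz, McCoy and Tropp (2014), Theorem 4.3].

**Theorem 5.** *In case* (S) *or* (M)*, let $Y=A\theta+Z$, with $Z\sim N(0,I_m)$ independent of $A$. Consider a sequence of problems with $m\to\infty$ and $\Delta/m\to\rho\in(0,\infty)$, and any sequence of nonconstant convex penalties $f$. If $\alpha>0$ and $\alpha^2/(1+\alpha^2)<\rho$, there are $\theta\in\Theta$ such that, with probability tending to one, no minimizer of $\frac12\|Y-A\,\cdot\|^2+f$ lies within distance $\alpha$ of $\theta$.*

The worst-case squared error is therefore asymptotically at least $\rho/(1-\rho)$ if $\rho<1$, and is unbounded if $\rho\ge1$. In case (S) this is, in our normalization, the value found by Donoho, Maleki and Montanari (2011) for the optimally tuned lasso.

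## 3. An exchange argument

A penalty removes noise off the support by being steep there, and it pays for steepness on the support with bias. We show that every convex function has a sparse point at which this tradeoff is no better than it is for $J$. The point is found by maximizing the function over sparse vectors with equal amplitudes.

Call two atoms *disjoint* if they occupy different coordinates or, in case (M), if $u\perp u'$ and $v\perp v'$. Each $\theta\in\Theta$ can be written $\sum_{i=1}^k\sigma_ia_i$ with disjoint atoms $a_i$ and $\sigma_i\ge0$. The points with all $\sigma_i>0$ form a smooth manifold $\Theta^\circ$, on which $\bar\theta=\sum a_i$ is well defined and continuous. The set $K=\{\bar\theta:\theta\in\Theta^\circ\}$ is compact.

For $\theta\in\Theta^\circ$, the tangent space $T_\theta$ contains every $a_i$. It has dimension $k$ in the vector cases and $k(n+n'-k)$ in case (M). Its orthogonal complement $N_\theta$ is spanned by the atoms disjoint from all the $a_i$. Let $Q_\theta$ be the projection on $N_\theta$, and put

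$$B_\theta(\lambda)=\{c\in N_\theta:\langle c,w\rangle\le\lambda\text{ for all atoms }w\in N_\theta\}.$$

We write $f'(x;h)$ for the one-sided directional derivative, and use four standard facts.

- **(F1)** Each $v\in N_\theta$ with $J(v)<\infty$ is a nonnegative combination of atoms in $N_\theta$, with coefficients summing to $J(v)$.
- **(F2)** For $x\in K$, $\partial(\lambda J)(x)=\lambda x+B_x(\lambda)$. The support function of $\partial J(x)$ is $J'(x;h)=\langle x,h\rangle+J(Q_xh)$.
- **(F3)** If $\theta=\sum\sigma_ia_i\in\Theta$ and $x=\sum a_i\in K$, then $\partial(\lambda J)(x)\subset\partial(\lambda J)(\theta)$.
- **(F4)** Any two points of $K$ are related by an orthogonal map that permutes the atoms.

Suppose $f$ is convex and finite on $\Theta$. In cases (S) and (M) it is then finite on $\mathbb E$. In case (P), $\Theta^\circ$ is a union of relatively open faces of the orthant. In every case the restriction of $f$ to $\Theta^\circ$ is locally Lipschitz, and hence differentiable almost everywhere. Call its points of differentiability *smooth*. At a smooth point $y$ with gradient $g\in T_y$,

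$$f'(y;h)=\langle g,h\rangle,\qquad h\in T_y.\tag{4}$$

In case (M), (4) holds because $f$ is locally Lipschitz on $\mathbb E$ and $y+th$ is within $o(t)$ of $\Theta^\circ$.

**Lemma 1.** *Let $f$ be convex and finite on $\Theta$, and let $x$ maximize $f$ on $K$. Let $x_j\to x$ be smooth points with gradients $g_j$, and put*

$$\delta_j=(f(x)-f(x_j))_++\|g_j\|\,\|x_j-\bar x_j\|,\qquad\lambda_j=\|g_j\|/\sqrt k+\delta_j.$$

*Then $(g_j)$ is bounded, $\delta_j\to0$, and*

$$f'(x_j;h)\le\langle g_j,h\rangle+\lambda_jJ(Q_{x_j}h)\qquad\text{for all }h.\tag{5}$$

*In particular, $\partial f(x_j)\subset g_j+B_{x_j}(\lambda_j)$.*

*Proof.* The first two claims follow from the local Lipschitz property and $\bar x_j\to x$.

The function $D=f'(x_j;\cdot)$ is positively homogeneous, and is subadditive on $\{D<\infty\}$. Write $\bar x_j=\sum a_i$ and let $w$ be an atom in $N_{x_j}$. Exchanging $a_i$ for $w$ gives a point $x'=\bar x_j-a_i+w$ of $K$. By convexity and the choice of $x$,

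$$D(x'-x_j)\le f(x')-f(x_j)\le f(x)-f(x_j).$$

Now $w=(x'-x_j)+(x_j-\bar x_j+a_i)$, and the second summand is tangent. So (4) gives $D(w)\le\delta_j+\langle g_j,a_i\rangle$. Averaging over $i$,

$$D(w)\le\delta_j+\langle g_j,\bar x_j\rangle/k\le\lambda_j.$$

Inequality (5) follows from (4), (F1) and subadditivity. Finally, every $c\in\partial f(x_j)$ satisfies $\langle c,\cdot\rangle\le D$. ∎

The next lemma, a standard property of monotone maps, says that a rule in $\mathcal M$ acts on large signals like a homogeneous convex penalty. A set-valued map $\Gamma$ is monotone if $\langle c-c',y-y'\rangle\ge0$ whenever $c\in\Gamma(y)$ and $c'\in\Gamma(y')$. Let $f_\Gamma$ be the support function of its range.

**Lemma 2.** *Let $\Gamma$ be monotone. If $t_l\to\infty$, $y_l/t_l\to x$, $c_l\in\Gamma(y_l)$ and $c_l\to c$, then $f_\Gamma(x)<\infty$ and $c\in\partial f_\Gamma(x)$.*

*Proof.* For $c'\in\Gamma(y')$, divide $\langle c_l-c',y_l-y'\rangle\ge0$ by $t_l$ and pass to the limit. This gives $f_\Gamma(x)\le\langle c,x\rangle$. Since $c$ lies in the closure of the range, also $\langle c,y\rangle\le f_\Gamma(y)$ for all $y$. ∎

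**Proof of Theorem 1.** The rule $d_{\lambda J}$ is 1-Lipschitz and maps $\theta+c$ to $\theta$ for each $c\in\partial(\lambda J)(\theta)$. By (F2) and (F3), its error at $\theta\in\Theta$ is at most $\operatorname{dist}(Z,\lambda x+B_x(\lambda))$ for a suitable $x\in K$. The mean square of this distance is $H(\lambda)$. This is the known upper bound.

Conversely, let $d\in\mathcal M$ have finite maximum risk $R$. By (1), $\Gamma(y)=y-d(y)$ is monotone. For $y\in\Theta$, the error at $ty$ is $Z-\Gamma(ty+Z)$. By Lemma 2, the lower limit of its norm as $t\to\infty$ is at least $\operatorname{dist}(Z,\partial f_\Gamma(y))$, where the distance to the empty set is infinite. Fatou's lemma gives

$$R\ge E\operatorname{dist}^2(Z,\partial f_\Gamma(y))\qquad\text{for all }y\in\Theta.\tag{6}$$

In particular $f_\Gamma$ is finite on $\Theta$. Apply Lemma 1 to $f_\Gamma$ and take $y=x_j$. Since $EZ=0$,

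$$R\ge\dim T_{x_j}+\|g_j\|^2+E\operatorname{dist}^2(Q_{x_j}Z,B_{x_j}(\lambda_j))=H(\lambda_j)+\|g_j\|^2-k\lambda_j^2.$$

The last two terms cancel in the limit, so $R\ge H_*$. In the vector cases only the marginal law of the $Z_i$ has been used. Uniqueness is proved in Section A1. ∎

For recovery we need a scale-free form of Lemma 1. For $\eta\ge0$ put

$$\mathcal C_\eta=\{h:\langle x_0,h\rangle+(1+\eta)J(Q_{x_0}h)<0\}.$$

As $\eta\downarrow0$ these cones increase to $\mathcal C_0$, the cone of strict descent directions of $J$ at $x_0$.

**Lemma 3.** *Let $f$ be convex and finite on $\Theta$, and let $\eta>0$.*

(a) *If $\max_Kf>f(0)$, there are $y\in\Theta^\circ$, a nonzero $g\in T_y$ and an orthogonal map $O$ such that*

$$\partial f(y)\subset g+B_y\big((1+\eta)\|g\|/\sqrt k\big)\qquad\text{and}\qquad f'(y;h)<0\ \text{ for all }h\in O\mathcal C_\eta.$$

(b) *In any event there are $y\in\Theta$ and an orthogonal $O$ such that, for each $h\in O\mathcal C_\eta$, $f(y+th)\le f(y)$ for all small $t>0$.*

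*Proof.* Suppose the points of Lemma 1 can be chosen so that

$$g_j\ne0\quad\text{and}\quad\delta_j=o(\|g_j\|).\tag{7}$$

Take $y=x_j$ with $j$ so large that $\lambda_j\le(1+\eta)\|g_j\|/\sqrt k$. Let $O$ first carry $x_0$ to $\bar y$ as in (F4), and then carry $\bar y$ to $\sqrt k\,g_j/\|g_j\|$ while fixing $N_y$ pointwise. All the conclusions follow from Lemma 1.

If $f(x)>f(0)$, then $\langle g_j,x_j\rangle\ge f(x_j)-f(0)$ is eventually bounded away from zero, so (7) holds. This proves (a).

It remains to prove (b) when $f(x)\le f(0)$. In cases (S) and (M), $\operatorname{conv}K$ is a neighborhood of $0$ on which $f\le f(0)$, so take $y=0$.

In case (P), consider the smallest closed face of the orthant containing $x$. If it contains a point $z$ with $f(z)<f(x)$, then $\langle g_j,x_j-z\rangle\ge f(x_j)-f(z)$ gives (7). Otherwise $f(x_j)\ge f(x)$, so $\delta_j=\|g_j\|\|x_j-x\|$. Then (7) can be arranged unless the gradient vanishes at all smooth points near $x$.

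In that last event, $f$ is constant on a neighborhood $U$ of $x$ in $T_x$. Each $h$ with $Q_xh\ge0$ is a tangent vector plus a nonnegative combination of vectors $x'-x$ with $x'\in K$. Hence for small $t$, $x+th$ lies in $\operatorname{conv}(K\cup U)$, where $f\le f(x)$. Take $y=x$, and $O$ from (F4). ∎

**Proof of Theorem 3.** Let $T'=T_{x_0}\cap x_0^\perp$ and $\xi=Ax_0/k$, and define

$$\chi=\inf\{J(w):w\in N_{x_0},\ Aw\in\xi+AT'\}\in[0,\infty].$$

The Gaussian vector $\xi$ is independent of the restriction of $A$ to $x_0^\perp$, and $\chi$ is positively homogeneous in $\xi$. Since $\|\xi\|$ has a density and is independent of $\xi/\|\xi\|$, we have $P(\chi=1)=0$. Put $p=P(\chi>1)$.

Write any $h$ as $-sx_0/k+u+w$ with $u\in T'$ and $w\in N_{x_0}$. Then $J'(x_0;h)=J(w)-s$, and $Ah=0$ means $Aw+Au=s\xi$. It follows that

$$\ker A\cap\mathcal C_\eta\ne\emptyset\iff(1+\eta)\chi<1.\tag{8}$$

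If $\chi>1$, the same decomposition shows that $J'(x_0;h)>0$ for all $h\in\ker A\setminus T'$. Moreover $\chi>1$ forces $AT'\ne\mathbb R^m$, so almost surely on this event $\dim T'<m$ and $\ker A\cap T'=\{0\}$. By (F2)–(F4), $J$ recovers each $\theta\in\Theta$ with probability at least $p$.

Now let $f$ be a convex penalty. If it is infinite at some point of $\Theta$, there is nothing to prove. Otherwise take $y$ and $O$ from Lemma 3(b). If $f$ recovers $y$, then $\ker A$ misses $O\mathcal C_\eta$. By rotation invariance and (8), this has probability $P\{(1+\eta)\chi\ge1\}$, which decreases to $p$ as $\eta\downarrow0$. ∎

## 4. Discussion

Lemma 3 involves no probability. It says that the descent cone of any convex function finite on $\Theta$, at a suitable sparse point, contains a rotated copy of nearly all of the descent cone of $J$. The statistical conclusions depend on three further features of the formulation.

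*Penalties that depend on the design.* These must be excluded from Theorems 3 and 4. In case (S), suppose $A$ is injective on $\Theta$, as it almost surely is when $m\ge2k$. Consider the norm

$$f_A(\theta)=\min\Big\{\sum\|Ax_i\|:\theta=\sum x_i,\ x_i\in\Theta\Big\}.$$

If $\theta\in\Theta$ and $A\theta'=A\theta$, then $f_A(\theta')\ge\|A\theta\|=f_A(\theta)$. Equality requires every $Ax_i$ in an optimal representation of $\theta'$ to be a nonnegative multiple of $A\theta$, and then $\theta'=\theta$. So $f_A$ recovers all of $\Theta$.

*Data-driven tuning.* A penalty whose multiplier is chosen from the data need not give a rule in $\mathcal M$. For norms, a lower bound is still available. Consider case (S) or (M) with $Y=\theta+Z$ and standard Gaussian noise. Let $f$ be a norm, and let $\hat\theta=d_{\hat\lambda f}(Y)$ with any $\hat\lambda\ge0$. Take $\theta=ty$ with $y$ from Lemma 3(a).

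Along any sequence $t\to\infty$ on which the error stays bounded, $\hat\theta/t\to y$, and $Y-\hat\theta\in\hat\lambda\,\partial f(\hat\theta/t)$. For each unit $v\in O\mathcal C_\eta$ we then have $\langle Y-\hat\theta,v\rangle\le0$ eventually, so $\|\hat\theta-\theta\|\ge\langle Z,v\rangle$. Apply Fatou's lemma, let $\eta\downarrow0$ and use (14) below. The maximum risk is at least $\Delta\ge H_*-2\sqrt{n/k}$.

*Bounded signals.* The lower bounds in Theorems 1 and 5 use large amplitudes. If the amplitudes are known to be small, or their distribution is known, other convex penalties can beat $\ell_1$. See Guo, Weng and Maleki (2022) and Celentano and Montanari (2022).

*Related work.* The role of the distance to the subdifferential in (6) is known for a given penalty from Oymak and Hassibi (2016). Lower bounds from large signals are developed by Bellec (2018). Theorem 5 is a worst-case counterpart of the bound of Celentano and Montanari (2022), and uses the same Gaussian comparison inequality. The upper bound in Theorem 2 uses the firm thresholding rule of Gao and Bruce (1997). The iterated faces in the proof of Theorem 4 are those of lexicographic differentiation [Nesterov (2005)].

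## Appendix

### A1. Uniqueness in Theorem 1

Let $f$ be a norm for which $d_f$ has maximum risk $H_*$. The range of $y-d_f(y)$ is the dual unit ball, so $f_\Gamma=f$ in (6).

Let $\bar f$ be the average of $f\circ\Pi$ over all signed permutations $\Pi$. Let $y=\sum\sigma_ia_i$ be a smooth point of $\bar f$, with gradient $g$. For an atom $w\in N_y$, symmetry gives $\bar f(y+\sigma_i(w-a_i))=\bar f(y)$, so $\bar f'(y;w-a_i)\le0$. Hence $\partial\bar f(y)\subset g+B_y(\lambda)$, where $\lambda=\min_i\langle g,a_i\rangle$. Since $\partial\bar f(y)$ is nonempty, $\lambda\ge0$.

The set $\partial\bar f(y)$ is the Minkowski average of the sets $D_\Pi=\Pi^{-1}\partial f(\Pi y)$. Let $p_\Pi$ be the projection on $D_\Pi$. By convexity and (6),

$$H_*\le H(\lambda)+\|g\|^2-k\lambda^2\le E\operatorname{dist}^2(Z,\partial\bar f(y))\le E\|Z-\operatorname{ave}p_\Pi(Z)\|^2\le\operatorname{ave}E\|Z-p_\Pi(Z)\|^2\le H_*.$$

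So equality holds throughout. The first equality gives $\lambda=\lambda_*$ and $g=\lambda_*\bar y$. Since $Z$ has full support, the second gives $\partial\bar f(y)=\lambda_*\bar y+B_y(\lambda_*)$. The fourth shows that the $p_\Pi$ coincide, and hence so do the $D_\Pi$.

Thus $\partial f(y)=\lambda_*\bar y+B_y(\lambda_*)$ for almost every $y\in\Theta^\circ$. By homogeneity and continuity, $f=\lambda_*J$ on $\Theta$, so $f\le\lambda_*J$ everywhere. The dual ball of $f$ contains every vertex of $[-\lambda_*,\lambda_*]^n$, so also $f\ge\lambda_*J$. ∎

### A2. Proof of Theorem 2

In this section $Z$ is scalar. Since $\kappa(\tau)^2=O(\log\tau)$, it suffices to show that

$$\sqrt{R_L/k}=\tau-\kappa(L\wedge\tau)+o(1).$$

We prove the lower bound in case (P) and the upper bound in case (S), which covers both.

*Lower bound.* Let $d$ be $L$-Lipschitz with maximum risk $R$. We may assume $R\le k\tau^2$. After averaging over permutations, we may also assume $d$ is permutation equivariant.

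Fix $\mu>0$. Let $\theta^0$ have $k-1$ entries equal to $\mu$, and all other entries, including the first, equal to zero. Put $u(y)=E_{\theta^0}\,d_1(y,Y_2,\dots,Y_n)$, an $L$-Lipschitz function. Jensen's inequality, applied to the risks at $\theta^0$ and $\theta^0+\mu e_1$, gives

$$(n-k+1)Eu(Z)^2\le R,\qquad kE\{u(\mu+Z)-\mu\}^2\le R.$$

Truncating $u$ to $[0,\mu]$ preserves these inequalities and the Lipschitz bound. So for large $\tau$,

$$Eu(Z)^2\le2\tau^2e^{-\tau^2/2},\qquad\sqrt{R/k}\ge\mu-Eu(\mu+Z).\tag{9}$$

Put $b=\tau-\tau^{-1/2}$ and $\delta^2=4\tau^2e^{-\sqrt\tau}$, so that $e^{b^2/2}Eu(Z)^2\le\delta^2$. For $y\le b$ we have $\phi(y-\mu)/\phi(y)\le e^{b^2/2}$. Hence, by Cauchy–Schwarz,

$$E[u(\mu+Z);\ \mu+Z\le b]\le\delta.\tag{10}$$

If $L>\tau$, take $\mu=b-\sqrt{2\log\tau}$. Then $Eu(\mu+Z)\le\delta+\tau\widetilde\Phi(\sqrt{2\log\tau})=o(1)$, and (9) gives the claim.

If $L\le\tau$, note that $\int_{b-\tau^{-2}}^bu^2\,dy\le Eu(Z)^2/\phi(b)\le\sqrt{2\pi}\,\delta^2$. So $u\le2\tau\delta$ somewhere in this interval, and $u(b)\le2\tau\delta+\tau^{-1}=o(1)$. For $y>b$ use $u(y)\le u(b)+L(y-b)$. With $\mu=b-a$, (9) and (10) give

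$$\sqrt{R/k}\ge b-a-LE(Z-a)_+-o(1),$$

uniformly in $a<b$. Take $a=z_L$, or let $a\to-\infty$ if $L=1$.

*Upper bound.* Since $\kappa(\tau/\log\tau)=\kappa(\tau)+o(1)$, we may assume $L\le\tau/\log\tau$. Apply to each coordinate the $L$-Lipschitz rule

$$u(y)=\operatorname{sgn}(y)\min\{|y|,\,L(|y|-\tau)_+\}.$$

Its risk at zero is at most $4L^2\phi(\tau)/\tau^3\le k/n$ for large $\tau$. The zero coordinates therefore contribute at most $k$ in all.

By symmetry, consider a mean $\mu=\tau-a\ge0$. From $\min\{y,L(y-\tau)_+\}\le u(y)\le y_+$ we get

$$\{u(\mu+Z)-\mu\}^2\le Z^2+W_+^2,\qquad W=\tau-a-L(Z-a)_+.$$

Put $\psi(a)=E(Z-a)_+$ and $q=a+L\psi(a)$, so that $q\ge\kappa=\kappa(L)$. Then

$$EW_+^2\le(\tau-q)_+^2+\operatorname{Var}W,\qquad\operatorname{Var}W\le L^2\min\{1,3\psi(a)\}.$$

For $a\le0$ the variance bound holds because $3\psi(a)\ge1$. For $a\ge0$, the ratio $E(Z-a)_+^2/\psi(a)$ is the mean of a density proportional to $te^{-at-t^2/2}$ on $t>0$, and so is at most $\sqrt{\pi/2}$.

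If $L\le2$, then $EW_+^2\le(\tau-\kappa)^2+4$. If $q\ge\tau/2$, then $EW_+^2\le\tau^2/4+L^2\le(\tau-\kappa)^2$ for large $\tau$.

In the remaining case, $\psi(a)\ge-a$ gives $q\ge L\psi(a)/2$, so $EW_+^2\le(\tau-q)^2+6Lq$. For large $\tau$ this bound decreases in $q\in[\kappa,\tau/2]$, so it is at most $(\tau-\kappa)^2+6L\kappa$. As $L\kappa=o(\tau)$, in all cases $R_L/k\le(\tau-\kappa)^2+o(\tau)$. ∎

### A3. Proof of Theorem 4

Constants depend only on $\eta$, and we may take $n$ large. We use the theorem of Kashin (1977) and Garnaev and Gluskin (1984) in the following form. If $m\ge\eta n$, there is $c_0\in(0,1]$ such that, outside an event of exponentially small probability,

$$\|h\|_1\ge c_0\sqrt n\,\|h\|\qquad\text{for all }h\in\ker A.\tag{11}$$

Put $\beta=(\eta c_0/6)^2$, $\gamma=\eta\beta/100$, $r=\lfloor\beta n\rfloor$ and $s=k+\lfloor\eta n/2\rfloor$. Then $r+s\le k'$.

*A base point.* We may assume $f$ is finite on all $k'$-sparse vectors, and hence on $\mathbb R^n$. Use the notation of Section 3 with sparsity $r$. If $\max_Kf\le f(0)$, then $f$ never recovers $0$. Otherwise apply Lemma 3(a) and rescale $f$. We obtain a point $y$ with support $I$ of size $r$, and a vector $g$ supported on $I$, such that

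$$c_I=g,\qquad\|g\|=\sqrt r/2,\qquad|c_l|\le1\ \ (l\notin I)\qquad\text{for all }c\in F_0:=\partial f(y).$$

*Iterated faces.* Given disjoint atoms $v_1,\dots,v_s$ off $I$, let $F_t$ be the set of maximizers of $\langle\cdot,v_t\rangle$ in $F_{t-1}$. We claim that every neighborhood of $F_s$ contains $\partial f(y')$ for some $y'\in y+\operatorname{span}(v_1,\dots,v_s)$.

This holds for any finite convex function, base point and directions, by induction on $s$. Let $q_0$ be the support function of $F_0$, so that $\partial q_0(v_1)=F_1$. The inductive hypothesis, applied to $q_0$ at $v_1$, gives $z$ in the span with $\partial q_0(z)$ close to $F_s$. For small $\delta>0$, $\partial f(y+\delta z)$ lies in any given neighborhood of $\partial q_0(z)$ [Rockafellar (1970), Theorem 24.6]. This proves the claim.

The points $y'$ are $k'$-sparse, and recovery of $y'$ implies that $\operatorname{range}A^{\mathsf T}$ meets $\partial f(y')$. By compactness,

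$$\text{if $f$ recovers all $k'$-sparse vectors, then }\operatorname{range}A^{\mathsf T}\text{ meets every such }F_s.\tag{12}$$

Let $q_t$ be the support function of $F_t$. For $l\notin I$ put $\omega_t(l)=\{q_t(e_l)+q_t(-e_l)\}/2$. These half-widths lie in $[0,1]$, are nonincreasing in $t$, and vanish on coordinates already used.

*Narrow faces.* Suppose some choice of atoms has $\sum_l\omega_s(l)\le\gamma n$. Then $F_s$ has squared diameter at most $4\gamma n$. Fix $c\in F_s$, and note that $\|c\|^2\ge r/4\ge\beta n/8$.

The ratio $\operatorname{dist}^2(c,\operatorname{range}A^{\mathsf T})/\|c\|^2$ has a beta law with mean at least $\eta$ and variance at most $1/n$. With probability $1-O(1/n)$, the squared distance is therefore at least $\eta\beta n/16>4\gamma n$. By (12), the theorem holds in this case.

From now on assume $\sum_l\omega_s(l)>\gamma n$ for every choice of atoms. In particular $n_1-s>\gamma n$, where $n_1=n-r$.

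*A kernel vector.* Fix a matrix $A$ that satisfies (11) and for which $J$ fails to recover some $k$-sparse vector. Then there is a unit $h\in\ker A$ whose $k$ largest entries in absolute value carry at least half of $\|h\|_1$. Choose its sign so that $\langle g,h\rangle\le0$.

The $n-s$ smallest entries of $h$ carry at most $\frac12\|h\|_1(n-s)/(n-k)\le\frac12(1-\eta/3)\|h\|_1$. Let $b_1\ge\dots\ge b_{n_1}$ be the absolute values of the entries off $I$. Since $\|h_I\|_1\le\sqrt r$,

$$\sum_{t\le s}b_t-\sum_{t>s}b_t\ge\frac\eta3\|h\|_1-\sqrt r\ge\frac{\eta c_0}6\sqrt n.\tag{13}$$

*Random relabeling.* Let $\Pi$ be a uniformly random signed permutation of the coordinates off $I$. Then $\Pi h=h_I-\sum_tb_tv_t$, where $v_1,\dots,v_{n_1}$ is a uniformly random sequence of disjoint atoms off $I$. Form $F_1,\dots,F_s$ from this sequence. For each $c\in F_s$,

$$\langle c,\Pi h\rangle\le-\sum_{t\le s}b_tq_{t-1}(v_t)+\sum_{t>s}b_tq_s(-v_t).$$

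Let $l_t$ be the coordinate of $v_t$. Let $\mu_t$ be the average of $\omega_t$ over the coordinates off $I$ that are unused after $t$ steps, so that $\mu_s\ge\gamma$. We compare both sums with $\mu_s$.

First, $X_1=\sum_{t\le s}b_t\{q_{t-1}(v_t)-\mu_{t-1}\}$ is a sum of martingale differences, and $EX_1^2\le1$.

Second, given $v_1,\dots,v_s$, the variables $q_s(-v_t)$ with $t>s$ have mean $\mu_s$. Their covariances are nonpositive, because the coordinates are sampled without replacement and the signs are independent. So $X_2=\sum_{t>s}b_t\{q_s(-v_t)-\mu_s\}$ has $EX_2^2\le1$.

Third, $\omega_t\le\omega_{t-1}$ gives

$$\mu_t\le\mu_{t-1}+\zeta_t,\qquad\zeta_t=\frac{\mu_{t-1}-\omega_{t-1}(l_t)}{n_1-t}.$$

The $\zeta_t$ are martingale differences bounded by $1/(\gamma n)$. Summing,

$$\sum_{t\le s}b_t\mu_{t-1}\ge\mu_s\sum_{t\le s}b_t-X_3,\qquad X_3=\sum_{j\le s}\zeta_j\sum_{t\le j}b_t,$$

and $EX_3^2\le\gamma^{-2}$ because $\sum b_t\le\sqrt n$.

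Combining these estimates with (13),

$$\max_{c\in F_s}\langle c,\Pi h\rangle\le-\frac{\gamma\eta c_0}6\sqrt n-X_1+X_2+X_3.$$

By Chebyshev's inequality the right side is negative with probability $1-O(1/n)$. Since $\Pi h\in\ker(A\Pi^{-1})$, (12) then shows that $f$ fails for the design $A\Pi^{-1}$. Finally, integrate over $A$ and note that $A\Pi^{-1}$ has the same law as $A$. ∎

### A4. Proof of Theorem 5

Let $\Gamma=\partial f$. A minimizer $\theta+h$ satisfies $A^{\mathsf T}(Z-Ah)\in\Gamma(\theta+h)$.

Suppose first that $f_\Gamma(y)=\infty$ for some $y\in\Theta$. By Lemma 2, for each fixed $(A,Z)$ there is no minimizer within distance $\alpha$ of $\theta=ty$ once $t$ is large. Taking $t$ large enough proves the claim.

Otherwise $f_\Gamma$ is finite on $\mathbb E$, so $\Gamma$ has bounded range and $f$ is finite and Lipschitz. As $f$ is not constant, $\max_Kf_\Gamma>0=f_\Gamma(0)$. Choose $\alpha'>\alpha$ with $\alpha'^2/(1+\alpha'^2)<\rho$, and put $\delta=\alpha'-\alpha$.

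*Descent directions.* By (F2) and polarity,

$$\sup_{v\in\mathcal C_0,\ \|v\|=1}\langle G,v\rangle_+=\inf_{\lambda\ge0}\operatorname{dist}(G,\lambda\,\partial J(x_0)).\tag{14}$$

This is a 1-Lipschitz function of $G$ with second moment $\Delta$. So there is a finite set $V\subset\mathcal C_0$ of unit vectors with

$$P\Big\{\max_{v\in V}\langle G,v\rangle\ge\sqrt\Delta-m^{1/4}\Big\}\to1.\tag{15}$$

The set $V$ lies in some $\mathcal C_\eta$ with $\eta>0$. By Lemma 3(a), after rotating $V$ there is $y\in\Theta$ with $f_\Gamma'(y;v)<0$ for all $v\in V$.

Now use Lemma 2 and the boundedness of the range. For large $t$, every subgradient $c$ of $f$ at a point within distance $\alpha'$ of $ty$ has $\langle c,v\rangle<0$ for all $v\in V$. Fix such a point $\theta=ty$. Then

$$f(\theta+h+\delta v)<f(\theta+h)\qquad\text{for }\|h\|\le\alpha,\ v\in V.\tag{16}$$

*Gaussian comparison.* Let $\mathbf G=(G_1,G_2,G_3)$ be standard Gaussian in $\mathbb R^m\times\mathbb E\times\mathbb R$. Put

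$$\Lambda(h,\mathbf G)=\|G_1\|\sqrt{1+\|h\|^2}-\langle G_2,h\rangle+G_3,$$

$$M_a=\min_{\|h\|\le a}\{\tfrac12\|Z-Ah\|^2+f(\theta+h)\},\qquad M_a^*(\mathbf G)=\min_{\|h\|\le a}\{\tfrac12\Lambda(h,\mathbf G)_+^2+f(\theta+h)\}.$$

The convex Gaussian min–max theorem [Thrampoulidis, Oymak and Hassibi (2015)] gives, for all $a>0$ and real $\mu$,

$$P(M_a<\mu)\le2P(M_a^*<\mu),\qquad P(M_a\ge\mu)\le2P(M_a^*\ge\mu).\tag{17}$$

To apply it, write $\frac12\|Z-Ah\|^2=\max_u\{\langle u,[A,Z](-h,1)\rangle-\frac12\|u\|^2\}$, restrict $u$ to a ball, and let the radius tend to infinity.

Call $\mathbf G$ *good* if $\|G_1\|\le\sqrt m+m^{1/4}$ and $G_2$ satisfies the event in (15). For good $\mathbf G$, the maximizing $v\in V$ satisfies, for all $\|h\|\le\alpha$ and large $m$,

$$\Lambda(h+\delta v,\mathbf G)-\Lambda(h,\mathbf G)\le\delta\Big\{\frac{\alpha'\|G_1\|}{\sqrt{1+\alpha'^2}}-\langle G_2,v\rangle\Big\}\le-c_1\sqrt m,$$

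where $c_1>0$ is fixed. For $\|h\|\le\alpha'$, $\Lambda$ is Lipschitz in $\mathbf G$ with a constant depending only on $\alpha'$. Together with (16), this shows that for any fixed $r$ and all large $m$,

$$M^*_{\alpha'}(\mathbf G')<M^*_\alpha(\mathbf G)\qquad\text{if $\mathbf G$ is good and }\|\mathbf G'-\mathbf G\|\le r.\tag{18}$$

Fix $p\in(0,\frac14)$ and let $\mu$ be a $p$-quantile of $M_\alpha^*$. For large $m$, the good points with $M^*_\alpha\le\mu$ have probability at least $p/2$. By Gaussian isoperimetry, their $r$-neighborhood has probability at least $1-p$ for some $r=r(p)$.

Thus (18) gives $P(M^*_{\alpha'}\ge\mu)\le p$, while $P(M^*_\alpha<\mu)\le p$. By (17), $M_{\alpha'}<\mu\le M_\alpha$ with probability at least $1-4p$. On this event no minimizer lies within distance $\alpha$ of $\theta$. Since $p$ is arbitrary, the theorem follows. ∎
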